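# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR MIXED VARIATIONAL INEQUALITIES AND HIERARCHICAL FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem recently stated a strong convergence theorem for a doubly inertial resolvent method with adaptive step sizes $\rho_n$ and a monotone, uniformly continuous operator. We show by an example on the real line that the theorem is false as printed: its proof needs $\inf_n\rho_n>0$, which uniform continuity does not ensure. We give a short, self-contained proof of the same conclusion under one added condition, which is weaker than $\inf_n\rho_n>0$. This condition is automatic for Lipschitz operators. For every monotone, uniformly continuous operator it can be met by an explicit adaptive choice of the parameters. The proof uses a single recursion and needs no preliminary bound on the iterates.

**Keywords.** Mixed variational inequalities; resolvent operator; hierarchical fixed point; strong convergence; adaptive step size; counterexample.

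**2020 Mathematics Subject Classification:** 47H09, 47J20, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space, let $G:H\to H$, and let $\psi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The mixed variational inequality asks for $x\in\operatorname{dom}\psi$ with

$$\langle G(x),y-x\rangle+\psi(y)-\psi(x)\ge0,\qquad\forall y\in H.\tag{1.1}$$

Its solution set is written $MVI(G,\psi)$. For nonexpansive mappings $S,T:H\to H$, put

$$F(T)=\{x\in H:T(x)=x\}.\tag{1.2}$$

The hierarchical fixed point problem of Moudafi and Maingé [11] asks for $x^*\in F(T)$ with

$$\langle(I-S)x^*,x-x^*\rangle\ge0,\qquad\forall x\in F(T).\tag{1.3}$$

Its solution set is written $\Lambda$.

Bnouhachem [1] proposed a method for finding a point of $\Omega=F(S)\cap MVI(G,\psi)\cap\Lambda$. It combines the extragradient step of Korpelevich [6], two inertial terms, and the viscosity step of Moudafi [10] with weights $\alpha_n$. Its step sizes $\rho_n$ follow a non-monotone rule of the kind used for Lipschitz operators by Liu and Yang [7] and by Tan and Qin [13]. Theorem 4.1 of [1] asserts strong convergence when $G$ is monotone and uniformly continuous.

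That statement is false (Example 5.1), so we do not prove it as printed. Its proof rests on [1, Lemma 3.1], quoted there from [2], which asserts that $\rho_n$ has a positive limit. This can fail when $G$ is not Lipschitz. We prove the full conclusion of the theorem after adding the condition

$$\alpha_n/\rho_n^2\to0\quad\text{as } n\to\infty\text{ through the indices with }\rho_{n+1}\ge\rho_n.\tag{1.4}$$

The condition is void if there are only finitely many such indices. It holds whenever the conclusion of [1, Lemma 3.1] holds, so our theorem covers every case in which the argument of [1] applies. It also allows $\rho_n\to0$. As a result, suitable adaptive parameters give convergence for every monotone, uniformly continuous $G$, still without a line search (Corollary 4.1).

The usual proof of such a theorem first bounds the iterates. It then derives one estimate for the residuals and another for the distance to the limit, and joins them by a subsequence lemma of Maingé [8] or of Saejung and Yotkaew [12]. This is the route of [1]. A concise version for abstract Halpern iterations is given by Khatibzadeh and Mohebbi [5, Theorem 2.3]. We use one recursion, whose error term contains both the residuals and part of the squared distance. Wherever this term is positive, the iterates are automatically bounded and the residuals small. The boundedness lemma and the subsequence lemma are therefore unnecessary. One closedness lemma also replaces the four separate membership arguments of [1].

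Several ingredients are borrowed. Placing a residual divided by $\alpha_n$ in the error term of Xu's lemma [15] is a known device, which we recall from work of Yao and coauthors on split feasibility problems, such as [16]. Treating the variation of the step sizes as a summable error appears in Chu, Liu and Huang [4, Theorem 3.4], for a different rule in finite dimensions. The contributions here are the shortened argument, the use of (1.4), and the counterexample.

## 2. Preliminaries

The facts in this section are classical. For $\rho>0$, the resolvent $J_\rho=(I+\rho\,\partial\psi)^{-1}$ is a single-valued mapping from $H$ into $\operatorname{dom}\psi$ [3], and $u=J_\rho(w)$ means that

$$\langle w-u,y-u\rangle\le\rho\big(\psi(y)-\psi(u)\big),\qquad\forall y\in H.\tag{2.1}$$

For weights $\lambda_i\ge0$ with sum $1$,

$$\Big\|\sum_i\lambda_iw_i\Big\|^2=\sum_i\lambda_i\|w_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|w_i-w_j\|^2.\tag{2.2}$$

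If $G$ is uniformly continuous, there is $K>0$ such that (see [14])

$$\|G(x)-G(y)\|\le K\|x-y\|+1,\qquad\forall x,y\in H.\tag{2.3}$$

Indeed, choose $K$ so that $G$ varies by at most $1$ over distances at most $1/K$, and cut $[x,y]$ into $\lceil K\|x-y\|\rceil$ equal pieces.

**Lemma 2.1** (after Minty [9]). *Let $A:H\to H$ be monotone and continuous, and let $\varphi$ be proper, convex and lower semicontinuous. Then $MVI(A,\varphi)$ is closed and convex. If $w_n\rightharpoonup x$, $\zeta_n\in A(w_n)+\partial\varphi(w_n)$ and $\zeta_n\to0$, then $x\in MVI(A,\varphi)$.*

*Proof.* A point $x$ lies in $MVI(A,\varphi)$ if and only if

$$\langle A(y),y-x\rangle+\varphi(y)\ge\varphi(x),\qquad\forall y\in\operatorname{dom}\varphi.\tag{2.4}$$

Necessity follows from monotonicity. For sufficiency, replace $y$ by $x+t(y-x)$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. For each $y$, the inequality in (2.4) defines a closed convex set of points $x$, which proves the first claim. For the second, monotonicity gives

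$$\langle A(y),y-w_n\rangle+\varphi(y)\ge\varphi(w_n)+\langle\zeta_n,y-w_n\rangle,$$

and (2.4) follows because $\varphi$ is weakly lower semicontinuous. □

The lemma also covers fixed points. If $T$ is nonexpansive, then $I-T$ is monotone and continuous, and $F(T)=MVI(I-T,0)$.

**Lemma 2.2** (Xu [15]). *Let $s_n,d_n\ge0$ and $\lambda_n\in[0,1]$ satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nt_n+d_n$ for large $n$. If $\sum\lambda_n=\infty$, $\sum d_n<\infty$ and $\limsup t_n\le0$, then $s_n\to0$.*

*Proof.* Given $\kappa>0$, take $N$ such that $\sum_{j\ge N}d_j\le\kappa$ and, for $n\ge N$, the recursion holds and $t_n\le\kappa$. By induction,

$$s_n\le s_N\prod_{j=N}^{n-1}(1-\lambda_j)+\kappa+\sum_{j=N}^{n-1}d_j .$$

The product tends to $0$, so $\limsup s_n\le2\kappa$. □

## 3. The Method and Some Properties

Let $\psi,S,T$ be as in Section 1, and let $h:H\to H$ be a contraction with constant $k\in[0,1)$. Fix $\chi\in(0,1)$, $\theta,\varpi>0$ and $\gamma_n,\eta_n,\mu_n\in(0,1)$. Let $\alpha_n>0$, $\beta_n,\delta_n,\epsilon_n,\xi_n,\tau_n\ge0$ and $\chi_n:=\chi+r_n>0$ satisfy:

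(a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;

(b) $\epsilon_n/\alpha_n\to0$ and $\xi_n/\alpha_n\to0$;

(c) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(d) $0<\liminf\mu_n\le\limsup\mu_n<1$;

(e) $\sum\tau_n<\infty$ and $r_n\to0$.

We also assume throughout:

(C1) $G$ is monotone and uniformly continuous on $H$.

(C2) $\Omega\ne\emptyset$.

**Algorithm 3.1** ([1]).

**Step 0.** Take $x_0,x_1\in H$ and $\rho_1>0$. For $n\ge1$, perform Steps 1–4.

**Step 1.** With the quotients read as $+\infty$ when $x_n=x_{n-1}$, put

$$\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\},\qquad\varpi_n=\min\Big\{\varpi,\frac{\xi_n}{\|x_n-x_{n-1}\|}\Big\}.$$

**Step 2.** Put

$$a_n=x_n+(1-\gamma_n)\theta_n(x_n-x_{n-1}),\qquad b_n=x_n+(1-\eta_n)\varpi_n(x_n-x_{n-1}).$$

**Step 3.** Put

$$z_n=J_{\rho_n}\big(a_n-\rho_nG(a_n)\big),\qquad u_n=J_{\rho_n}\big(a_n-\rho_nG(z_n)\big),$$

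$$D_n=\|a_n-z_n\|^2+\|u_n-z_n\|^2,\qquad E_n=2\langle G(a_n)-G(z_n),u_n-z_n\rangle,$$

$$\rho_{n+1}=\begin{cases}\min\{\chi_nD_n/E_n,\ \rho_n+\tau_n\}&\text{if }E_n>0,\\ \rho_n+\tau_n&\text{otherwise.}\end{cases}\tag{3.1}$$

**Step 4.** Put

$$v_n=(1-\mu_n)u_n+\mu_nS(u_n),\qquad x_{n+1}=\alpha_nh(b_n)+\beta_nv_n+\delta_nT(v_n).$$

**Remark 3.1.** In [1] the algorithm stops if $z_n=a_n$. Omitting this test changes no infinite run. Two further assumptions of [1] are not needed: strictness of the middle inequality in (d), and weak sequential lower semicontinuity of $\|G(\cdot)\|$. The convergence proof uses Steps 1 and 2 only through

$$\|a_n-x_n\|\le\epsilon_n=o(\alpha_n),\qquad\|b_n-x_n\|\le\xi_n=o(\alpha_n).\tag{3.2}$$

The first lemma is the standard extragradient inequality with a summable error.

**Lemma 3.1.** *The numbers $d_n=|\rho_n-\rho_{n+1}|$ are summable. For $p\in MVI(G,\psi)$ and all large $n$,*

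$$\|u_n-p\|^2\le\|a_n-p\|^2-\tfrac{1-\chi}{2}D_n+d_n.$$

*Proof.* Since $0<\rho_{n+1}\le\rho_n+\tau_n$, we have $d_n\le\rho_n-\rho_{n+1}+2\tau_n$, so $\sum d_n<\infty$. By (2.1), used twice, and (2.4),

$$\begin{aligned}
\langle a_n-\rho_nG(z_n)-u_n,\,p-u_n\rangle&\le\rho_n\big(\psi(p)-\psi(u_n)\big),\\
\langle a_n-\rho_nG(a_n)-z_n,\,u_n-z_n\rangle&\le\rho_n\big(\psi(u_n)-\psi(z_n)\big),\\
\rho_n\langle G(z_n),\,p-z_n\rangle&\le\rho_n\big(\psi(z_n)-\psi(p)\big).
\end{aligned}$$

Twice their sum is $2\langle a_n-u_n,p-u_n\rangle+2\langle a_n-z_n,u_n-z_n\rangle\le\rho_nE_n$, that is,

$$\|u_n-p\|^2\le\|a_n-p\|^2-D_n+\rho_nE_n.$$

Now $\rho_{n+1}E_n\le\chi_nD_n$ by (3.1), and $|E_n|\le(K+1)D_n+1$ by (2.3). Hence

$$\rho_nE_n\le\big(\chi_n+(K+1)d_n\big)D_n+d_n,$$

and the coefficient of $D_n$ tends to $\chi<\frac{1+\chi}2$. □

The second lemma is the only place where (1.4) is used.

**Lemma 3.2.** *Assume (1.4). Along any subsequence on which $D_n=O(\alpha_n)$, the vectors*

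$$\zeta_n=\frac{a_n-z_n}{\rho_n}+G(z_n)-G(a_n)\in G(z_n)+\partial\psi(z_n)$$

*tend to $0$.*

*Proof.* The inclusion is the definition of $z_n$. Along the subsequence $a_n-z_n\to0$, so $G(a_n)-G(z_n)\to0$ by (C1). At indices with $\rho_{n+1}\ge\rho_n$, we have $\|a_n-z_n\|^2/\rho_n^2=O(\alpha_n/\rho_n^2)\to0$. At the other indices, (3.1) gives $E_n>0$, hence $u_n\ne z_n$, and

$$2\chi_n\|a_n-z_n\|\,\|u_n-z_n\|\le\chi_nD_n=\rho_{n+1}E_n\le2\rho_n\|G(a_n)-G(z_n)\|\,\|u_n-z_n\|.$$

So at these indices too, $\|a_n-z_n\|/\rho_n\le\|G(a_n)-G(z_n)\|/\chi_n\to0$. □

## 4. Convergence Analysis

**Theorem 4.1.** *Assume (a)–(e), (C1), (C2) and (1.4). Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $p\in\Omega$ with $p=P_\Omega[h(p)]$.*

*Proof.* We have $\Lambda\subset F(T)$, and every common fixed point of $S$ and $T$ satisfies (1.3). Hence $\Omega=F(S)\cap F(T)\cap MVI(G,\psi)$, which is closed and convex by Lemma 2.1. The contraction $P_\Omega\circ h$ has a unique fixed point $p$, and $q=h(p)-p$ satisfies

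$$\langle q,x-p\rangle\le0,\qquad\forall x\in\Omega.\tag{4.1}$$

Put $s_n=\|x_n-p\|^2$, $R_n=D_n+\|u_n-S(u_n)\|^2+\|v_n-T(v_n)\|^2$ and

$$y_n=\alpha_n\big(h(b_n)-h(p)\big)+\beta_n(v_n-p)+\delta_n\big(T(v_n)-p\big),$$

so that $x_{n+1}-p=y_n+\alpha_nq$. By (2.2),

$$\begin{aligned}
\|y_n\|^2&\le k\alpha_n\|b_n-p\|^2+(1-\alpha_n)\|v_n-p\|^2-\beta_n\delta_n\|v_n-T(v_n)\|^2,\\
\|v_n-p\|^2&\le\|u_n-p\|^2-\mu_n(1-\mu_n)\|u_n-S(u_n)\|^2.
\end{aligned}$$

By (3.2) and $2\sqrt{s_n}\le1+s_n$, both $\|a_n-p\|^2$ and $\|b_n-p\|^2$ are at most $s_n+o(\alpha_n)(1+s_n)$. Combine these bounds with Lemma 3.1, and put $\sigma=(1-k)/3$. The coefficient of $s_n$ is $1-3\sigma\alpha_n+o(\alpha_n)$. Thus, by (a), (c) and (d), there is $c>0$ such that for large $n$

$$\|y_n\|^2\le(1-2\sigma\alpha_n)s_n-cR_n+d_n+o(\alpha_n).\tag{4.2}$$

Expanding $s_{n+1}=\|y_n+\alpha_nq\|^2$ now gives

$$s_{n+1}\le(1-\sigma\alpha_n)s_n+\alpha_n\big(t_n+o(1)\big)+d_n,\qquad t_n:=2\langle q,y_n\rangle-\sigma s_n-\frac{cR_n}{\alpha_n}.\tag{4.3}$$

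By Lemma 2.2 with $\lambda_n=\sigma\alpha_n$, it suffices to show that $\limsup t_n\le0$.

Suppose instead that $t_n\ge\kappa>0$ along a subsequence, and restrict $n$ to it. For large $n$, (4.2) gives $\|y_n\|^2\le s_n+1$, so

$$\sigma s_n+\frac{cR_n}{\alpha_n}\le2\|q\|\sqrt{s_n+1}.$$

Therefore $s_n$ is bounded and $R_n=O(\alpha_n)$. Passing to a further subsequence, let $x_n\rightharpoonup\bar x$. By (3.2) and $R_n\to0$, each of $z_n,u_n,v_n,T(v_n)$ differs from $x_n$ by a sequence tending to $0$ in norm. So all four converge weakly to $\bar x$. Since $b_n$ is bounded and $\alpha_n\to0$, also $y_n\rightharpoonup\bar x-p$.

Apply Lemma 2.1 to $(I-S,0)$ along $u_n$, to $(I-T,0)$ along $v_n$, and, using Lemma 3.2, to $(G,\psi)$ along $z_n$. This gives $\bar x\in\Omega$. Then (4.1) yields the contradiction

$$\kappa\le t_n\le2\langle q,y_n\rangle\to2\langle q,\bar x-p\rangle\le0.\qquad\square$$

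**Remark 4.1.** Condition (1.4) served only to place $\bar x$ in $MVI(G,\psi)$. The same proof therefore shows that, under (a)–(e), (C1) and (C2) alone, $x_n\to p$ if and only if every weak subsequential limit of $\{x_n\}$ solves (1.1).

Condition (1.4) involves the computed step sizes. Cases (ii) and (iii) below guarantee it in advance.

**Corollary 4.1.** *Assume (d), (e), (C1) and (C2). Then $x_n\to p=P_\Omega[h(p)]$ in each of the following cases.*

(i) *Conditions (a)–(c) hold and $\inf_n\rho_n>0$.*

(ii) *Conditions (a)–(c) hold and $G$ is Lipschitz continuous.*

(iii) *With $m_n=\min\{1,\rho_n^2\}$, the parameters are $\epsilon_n=\xi_n=m_n/(n+1)^2$, $\beta_n=\delta_n=(1-\alpha_n)/2$ and*

$$\alpha_n=\begin{cases}1/(j+1)&\text{if } n \text{ is the } j\text{th index with }\rho_{n+1}<\rho_n,\\ m_n/(n+1)&\text{if }\rho_{n+1}\ge\rho_n.\end{cases}$$

*Proof.* In case (i), (1.4) follows from $\alpha_n\to0$.

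In case (ii), a Lipschitz constant $L>0$ gives $E_n\le LD_n$, so $\rho_{n+1}\ge\min\{\chi_n/L,\rho_n\}$. Since $\inf\chi_n>0$, case (i) applies.

In case (iii), the choice is well defined because $\rho_{n+1}$ is computed before $\alpha_n$ is used. The limit $\alpha_n\to0$, condition (a) and (1.4) are immediate. Condition (b) holds because $\alpha_n\ge m_n/(n+1)$ for all $n$. If the step size decreases infinitely often, $\sum\alpha_n$ contains the series $\sum_j1/(j+1)$. Otherwise $\inf m_n>0$. In both cases $\sum\alpha_n=\infty$. □

## 5. A Counterexample

We show that (1.4) cannot be deleted from Theorem 4.1.

**Example 5.1.** Take

$$H=\mathbb R,\qquad\psi=0,\qquad S=T=I,\qquad h\equiv1,\qquad G(x)=\operatorname{sgn}(x)\sqrt{|x|}.$$

Then $G$ is increasing and uniformly continuous, $|G|$ is weakly continuous, and $\Omega=\{0\}$. Let

$$x_0=x_1=1,\qquad\epsilon_n=\xi_n=(2n+1)^{-3},\qquad\beta_n=\delta_n=(1-\alpha_n)/2.$$

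Fix any admissible $\chi,\rho_1,\theta,\varpi,\gamma_n,\eta_n,\mu_n,\tau_n,r_n$, with strict inequalities in (d). All hypotheses of [1, Theorem 4.1] then hold, provided that

$$\frac1{n+1}\le\alpha_n\le\frac12\quad\text{and}\quad\alpha_n\to0.\tag{5.1}$$

*There is a sequence $\{\alpha_n\}$ satisfying (5.1) for which $z_n\ne a_n$ for all $n$ and $x_n\not\to0$.*

*Proof.* The iteration reads

$$z_n=a_n-\rho_nG(a_n),\qquad u_n=a_n-\rho_nG(z_n),\qquad x_{n+1}=\alpha_n+(1-\alpha_n)u_n.$$

The first two steps below hold for every sequence satisfying (5.1).

*Step 1: the stopping test is never met.* Suppose $a_n>0$. Then $z_n<a_n$ and $u_n-z_n=\rho_n(G(a_n)-G(z_n))>0$. Thus $u_n>0$ if $z_n>0$, while $u_n\ge a_n>0$ if $z_n\le0$. Hence $x_{n+1}\ge\alpha_n>\epsilon_{n+1}$, and $a_{n+1}>0$ by (3.2). Since $a_1=1$, induction gives $a_n>0$ and $z_n<a_n$ for all $n$.

*Step 2: if $x_n\to0$, then $\rho_n\to0$.* By Lemma 3.1, $\rho_n$ has a limit $\rho$. Suppose that $x_n\to0$ and $\rho>0$. Then $a_n\to0$, so $z_n=\sqrt{a_n}(\sqrt{a_n}-\rho_n)<0$ for large $n$. For such $n$ we have $0<a_n-z_n\le u_n-z_n$, and therefore

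$$0<D_n\le2(u_n-z_n)^2=\rho_nE_n.$$

By (3.1), $\rho_{n+1}\le\chi_n\rho_n$. In the limit $\rho\le\chi\rho$, a contradiction.

*Step 3: choice of $\alpha_n$.* We define successive blocks $B_2,B_3,\dots$, where $B_j$ consists of $j$ consecutive indices. Put $\alpha_n=1/j$ on $B_j$, and $\alpha_n=1/(n+1)$ outside the blocks. The block $B_j$ starts at the first index $m\ge j$ that lies beyond the earlier blocks and satisfies

$$\rho_m+\sum_{i\ge m}\tau_i\le\frac1j.$$

If no such index exists, there are no further blocks. Since $\rho_m$ is determined by $\alpha_1,\dots,\alpha_{m-1}$, this recursion defines a fixed numerical sequence, and that sequence satisfies (5.1). By (3.1), $\rho_n\le\alpha_n$ on every block.

*Step 4: failure of convergence.* Suppose $x_n\to0$. Then $a_n,z_n,u_n\to0$, and by Step 2 every block occurs. As $n\to\infty$ through the blocks,

$$x_{n+1}-x_n=(a_n-x_n)-\rho_nG(z_n)+\alpha_n(1-u_n)=\alpha_n\big(1+o(1)\big).$$

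Since $\sum_{n\in B_j}\alpha_n=1$, the total increase of $x_n$ across $B_j$ tends to $1$. This contradicts $x_n\to0$. □

**Remark 5.1.** For these data, $\rho_n\to0$ for every sequence satisfying (5.1). Indeed, a positive limit would give $x_n\to0$ by Corollary 4.1(i), and Step 2 would then give $\rho_n\to0$. So [1, Lemma 3.1] fails even for $\alpha_n=1/(n+1)$. The failure of convergence, however, is proved only for the weights of Step 3. We do not decide whether (1.4) can be dropped for particular weights such as $1/(n+1)$.

## 6. Conclusions

The hypotheses printed in [1] do not imply convergence of the method to a solution. With (1.4) added, strong convergence follows from the single recursion (4.3) and one weak limit. This covers all runs with step sizes bounded away from zero, and hence all monotone Lipschitz operators. With the parameters of Corollary 4.1(iii), it covers all monotone, uniformly continuous operators.
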